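# Steiner Tree Packing on Crossed Layers: Via Bounds and NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study node disjoint Steiner tree packing in grid graphs with $k\ge2$ crossed layers and a set $T$ of terminals on the outer boundary. Hoàng and Koch asked for a good computable lower bound on the number of vias. We give two answers, for nets of any size whose terminals have prescribed layers. First, a linear system of polynomial size gives a bound that equals the minimum number of vias in every switchbox whose sides have at least $4|T|$ nodes and in which no two terminals of a layer are adjacent. Second, for every region that satisfies the cut condition, with arbitrary obstacles, we compute in polynomial time a lower bound $\beta$ and a routing with at most $\beta+\varepsilon|T|$ vias in a grid refined by the factor $O(k^4/\varepsilon)$. Without spare room the problem is hard: for every fixed $k\ge2$, channel routing is NP-complete even for two-terminal nets, whether or not layers are prescribed. The case $k=2$ proves a conjecture attributed to Johnson.

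## 1 Introduction

The Steiner tree packing problem on crossed layers is the following:

> *Given a finite connected subgraph $G=(V,E)$ of the square grid, an integer $k\ge2$, and disjoint non-empty node sets $T_1,\dots,T_N$ in the graph $G_k$ formed by $k$ stacked copies of $G$, find node disjoint trees $S_1,\dots,S_N$ in $G_k$ with $T_n\subseteq V(S_n)$.*

We call $G$ the *region*, its copies *layers*, and the edges between corresponding nodes of consecutive layers *vias*. The sets $T_n$ are *nets*, their union $T$ is the set of *terminals*, and a solution is a *routing*. Throughout, all terminals lie above nodes of the outer face of $G$.

A *switchbox* is a full rectangular region. A *channel* is a switchbox with terminals only in its top and bottom rows. In the problem above every terminal has a prescribed layer. In the variant with *connectors*, which appears only in Section 4, a terminal may be reached in any layer.

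Hoàng and Koch [7] solved such instances with a multicommodity flow formulation. They found crossed layers especially difficult and added inequalities that count the vias forced by crossing nets. They asked for further inequalities, for a good choice of the roots in the formulation, and for a good lower bound on the number of vias. We treat three situations.

**Roomy switchboxes (Theorem 1):** We describe completely the linear lower bounds on via counts that follow from the order and layers of the terminals. The description has polynomial size and does not involve roots. It gives the exact via minimum if the sides have at least $4|T|$ nodes and no two terminals of a layer are adjacent.

Earlier work on *topological* via minimization [10] ignores the grid. That problem is NP-hard when the layers of the terminals are free [16]. Polynomial algorithms are known for two-terminal nets, in channels without local nets [14] and with prescribed layers [17]. Our result allows nets of any size and routes them in the given grid.

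**General regions (Theorem 2):** Narrow passages can force vias that topology does not. We compute a lower bound that accounts for them. If the cut condition holds, the bound is attained up to $\varepsilon|T|$ after the grid is refined by a factor depending only on $k$ and $\varepsilon$. Refinement has been used before to obtain feasibility [6]; here it also gives a nearly optimal number of vias.

**Tight channels (Theorem 3):** Channel routing is NP-complete in the Manhattan model [20] and, for multiterminal nets, in the knock-knee model [15]. The two-terminal knock-knee case is polynomial [3]. For crossed layers, also called the *unconstrained* model, good width bounds are known [1]. NP-hardness for two layers is a conjecture attributed to D. S. Johnson (see the surveys [13, 19]), and we know of no earlier proof. We prove it for two-terminal nets and every fixed $k\ge2$.

## 2 Valid inequalities

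### 2.1 Drawings and patterns

We first ignore the grid. Let the terminals be points on the boundary of a closed disc, each with a layer. A *drawing* consists of one finite plane graph in the disc for each layer, together with vias. A via joins two vertices that lie at the same point in consecutive layers. Each net must lie in one connected component, its *wire*, and different nets must have different wires.

Every routing gives a drawing. Enclose $G$ in a disc, and join each node that carries terminals to the boundary by a pendant edge through the outer face. We call the resulting graph $G^+$ and move the terminals to the ends of the pendant edges.

Let $u_{n\ell}$ be the number of components that the wire of net $n$ has in layer $\ell$ once the vias are deleted. Wires are connected, so a drawing has at least $\sum u_{n\ell}-N$ vias. A routing has exactly this many.

The *range* of a net is the interval of layers from its lowest to its highest terminal. A net is *flat* if its range is a single layer. A *pattern* $\pi$ is obtained in two steps.

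1. Partition $T$ into *blocks*, each within one net and one layer, so that no two blocks of a layer cross. Two blocks *cross* if two terminals of one alternate with two terminals of the other along the boundary.
2. Add *empty blocks*. A net gets one in each layer of its range in which it has no terminal. A flat net with several blocks gets one in a layer adjacent to its own.

Let $b_{n\ell}(\pi)$ count the blocks of net $n$ in layer $\ell$, including empty ones, and put
$$\tau=\min_\pi\sum_{n,\ell}b_{n\ell}(\pi)-N .$$

**Lemma 1** *(a) For every drawing there is a pattern with $b(\pi)\le u$. Hence every drawing has at least $\tau$ vias.*

*(b) Merging two nets, or adding a terminal, increases $\tau$ by at most $k$.*

*Proof:* (a) Take as blocks the non-empty terminal sets of the components within the layers. Disjoint connected sets in a disc do not cross. A wire visits every layer of its range. If a flat net has several blocks, its wire also visits an adjacent layer. This accounts for the empty blocks.

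(b) Keep the non-empty blocks. The merged net needs at most $k-1$ empty blocks, and $N$ drops by one. A new terminal can be added as a net of its own at no cost and then merged. □

### 2.2 Roomy switchboxes

A switchbox is *roomy* if each side has at least $4|T|$ nodes and no two terminals of the same layer are adjacent. For example, a square switchbox is roomy if successive terminals are at least 16 apart along its boundary.

**Lemma 2** *In a roomy switchbox, every pattern $\pi$ has a routing with $u=b(\pi)$, which can be found in polynomial time.*

*Proof:* Let $M=|T|$ and let coordinates start at 0. *Ring* $i$ consists of the nodes of a layer at distance $i$ from the boundary. Rings $0,\dots,M-1$ form the *frame*, which is disjoint from $[M,3M-1]^2$.

Consider an odd layer with $m$ terminals. For $0\le i<M$, *track* $i$ is the path $\{M+i\}\times[M,2M-1]$, and its *foot* is $(M+i,M)$. Reserve the first $m$ tracks for the terminals and one further track for each empty block. There are enough tracks, since the empty blocks belong to distinct nets that have no terminal in this layer.

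We claim that the terminals can be joined to the first $m$ feet by disjoint paths through the frame. By Menger's theorem, it suffices to show that no node set $X$ with $|X|<m$ separates them. Some ring $R$ of the frame misses $X$. So does some column $\{M+i\}\times[0,M]$ with $i<m$, and this column joins $R$ to a foot. It remains to join a terminal to $R$.

Cover each node of $X$ by a $1\times1$ square. While two squares have $\ell_\infty$-distance at most 1, replace them by a square in the grid that contains both and whose side is the sum of their sides. The final squares have total side $|X|$. The nodes surrounding each of them are uncovered and form a path or a cycle. So the uncovered nodes induce a connected graph.

A square of side $p$ meets the boundary in a path of at most $2p-1$ nodes, and therefore contains at most $p$ terminals. Hence some terminal is uncovered. Some node of $R$ is uncovered too, since $R$ has $2M$ nodes in one row. An uncovered path between them, stopped when it first meets $R$, stays in the frame. This proves the claim.

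Disjoint paths across an annulus preserve cyclic order, so the non-empty blocks induce a noncrossing partition of the first $m$ tracks. Number these blocks $j=0,1,\dots$ by increasing distance between their outermost tracks. Extend the tracks of block $j$ up to row $2M+j$ and join them along that row. A block with a track between two tracks of block $j$ lies entirely between them, so it ends in a lower row. We obtain disjoint trees, one for each block, and each contains a whole track.

In even layers, exchange the two coordinates. Then any two trees in consecutive layers can be joined by a via. By step 2, the blocks of a net form a connected graph when blocks in consecutive layers are regarded as adjacent. Insert one via for each edge of a spanning tree of this graph. □

### 2.3 An extended formulation

We generate the blocks by an interval recursion, as Supowit [18] did for two-terminal nets. We then turn the recursion into a linear system by the method of Martin, Rardin and Campbell [11].

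Number the terminals of each layer along the boundary. A non-empty interval $J=[i,j]$ of one layer has the following *rules*. Each rule replaces $J$ by smaller intervals, its *parts*; empty parts are dropped.

- **Close:** $i$ is the last terminal of its block. The part is $[i+1,j]$.
- **Link:** the next terminal in the block of $i$ is $h$, where $i<h\le j$ and $h$ is in the net of $i$. The parts are $[i+1,h-1]$ and $[h,j]$.
- **Whole:** $i$ is the first terminal of a flat net contained in $J$, and this net forms one block. The parts are the maximal intervals of $J$ that avoid the net.

Applying rules recursively to the full interval of a layer produces exactly the partitions of step 1. Each block is finished by exactly one Close or Whole rule. We can always use Whole for a flat net that has a single block.

Let $\mathcal R(J)$ be the set of rules of $J$. Let $\mathcal E_{n\ell}$ be the set of Close and Whole rules for net $n$ in layer $\ell$, and $\mathcal W_n$ the set of Whole rules for net $n$. With a variable $z_\rho\ge0$ for each rule, consider the system

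$$\sum_{\rho\in\mathcal R(J)}z_\rho-\sum_{\rho:\ J\text{ is a part of }\rho}z_\rho=\begin{cases}1&\text{if $J$ is a full interval}\\0&\text{otherwise}\end{cases}\qquad\text{for all }J, \tag{1}$$

$$u_{n\ell}\ge\sum_{\rho\in\mathcal E_{n\ell}}z_\rho\qquad\text{for all }n,\ell, \tag{2}$$

$$u_{n\ell}\ge1\qquad\text{for all $n$ and all $\ell$ in the range of $n$}, \tag{3}$$

$$u_{n,\ell-1}+u_{n,\ell+1}\ge1-\sum_{\rho\in\mathcal W_n}z_\rho\qquad\text{for every flat net $n$, with layer $\ell$}. \tag{4}$$

Terms for non-existent layers are omitted. The system has size $O(|T|^3+kN)$. Let $P$ be its projection onto $u$.

**Theorem 1** *(a) $P=\operatorname{conv}\{b(\pi):\pi\text{ a pattern}\}+\mathbb R_+^{N\times k}$. Every routing has $u\in P$, and $\tau$ can be computed in time $O(|T|^3+kN)$.*

*(b) In a roomy switchbox, $P$ equals the convex hull of the vectors $u$ of all routings plus $\mathbb R_+^{N\times k}$. The minimum number of vias is $\tau$, and a routing attaining it can be found in polynomial time.*

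*Proof:* The rules that generate a pattern give a solution with $u=b(\pi)$, and $P$ is closed upwards. For the reverse inclusion in (a), it suffices to show $c\cdot u\ge\min_\pi c\cdot b(\pi)$ for all $c\ge0$ and $u\in P$.

For a flat net $n$, let $p_n$ be the least weight $c_{n\ell'}$ of a layer $\ell'$ adjacent to its own. Let $\Gamma$ be the sum of all $p_n$ and of all $c_{n\ell}$ for which $\ell$ is in the range of $n$ but has no terminal of $n$. Give a rule for net $n$ in layer $\ell$ the cost $\kappa_\rho=c_{n\ell}$ for Close, $0$ for Link, and $c_{n\ell}-p_n$ for Whole. Applying (2), (3) and (4) to disjoint sets of coordinates gives
$$c\cdot u\ge \Gamma+\sum_\rho\kappa_\rho z_\rho .$$

Define recursively
$$F(J)=\min_{\rho\in\mathcal R(J)}\Big(\kappa_\rho+\sum_{J'\text{ part of }\rho}F(J')\Big).$$
Then $\kappa_\rho\ge F(J)-\sum_{J'}F(J')$ for each $\rho\in\mathcal R(J)$. Multiply by $z_\rho$, sum, and use (1). This yields
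$$c\cdot u\ge\Gamma+\sum_{J\text{ full}}F(J).$$
The minimizing rules define a partition. Place the empty blocks of flat nets in their cheapest adjacent layers. The resulting pattern has weight at most the right-hand side.

With $c\equiv1$ the recursion computes $\tau$ and an optimal pattern. The remaining statements follow from Lemmas 1 and 2. □

### 2.4 Comparison with the flow formulation

In [7], each tree $S_n$ is directed away from a root $r_n$ and described by arc variables $\bar x^n$. These dominate a unit flow $y^t$ from $r_n$ to each other terminal $t$ of the net. Every component within a layer, except the one containing the root, is entered by exactly one via. So (1)–(4) can be added to that formulation through
$$u_{n\ell}=[\,r_n\text{ lies in layer }\ell\,]+\sum_{\text{via arcs $e$ entering layer }\ell}\bar x^n_e .$$

Suppose an inequality $c\cdot u\ge\gamma$ with $c\ge0$ is valid for all switchboxes with a given order and given layers of the terminals. Then it holds in a roomy one, so (1)–(4) imply it. The valid crossing inequalities of [7] are of this kind. Where they use a flow $y^t$, the system is applied to the subinstance in which the net is replaced by $\{r_n,t\}$, with $y^t$ in place of $\bar x^n$.

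Patterns also show that inequality (26) of [7] needs an extra hypothesis. Take a net $\{v_1,\dots,v_4\}$ with root $v_1$ and three nets $\{r_i,t_i\}$, all in one layer, in the order
$$v_1,\ r_1,\ r_2,\ v_2,\ t_2,\ t_1,\ v_3,\ r_3,\ v_4,\ t_3 .$$
Splitting only the first net, into $\{v_1,v_3\},\{v_2\},\{v_4\}$, gives two vias entering the layer. That inequality demands three.

For symmetric arc costs, the LP value of the flow formulation with (1)–(4) does not depend on the roots. The usual rerooting argument [5] shows this. To make $t$ the root of net $n$, subtract $y^t$ from $\bar x^n$ and add its reverse. Every directed cut from $t$ to another terminal of the net then has capacity at least one. Edge loads, cost and $u$ are unchanged, and one unit of in-degree moves from $t$ to $r_n$.

## 3 General routing regions

An instance satisfies the *cut condition* if, for every $U\subseteq V$, at most $k|\delta(U)|$ nets have terminals above both $U$ and $V\setminus U$. This is necessary for a routing, and even for a fractional solution of the flow formulation.

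The *$s$-fold refinement* replaces each node of $G$ by an $s\times s$ grid, its *cell*, and each edge by $s$ parallel edges. At each node carrying terminals, fix an incident unit square in the outer face. The terminals move to the corresponding corner of the cell and keep their layers. The pendant edge of $G^+$ leaves the node through the same square.

**Theorem 2** *There is an absolute constant $C$ with the following property. Given an instance with prescribed layers and terminals on the outer face, and $0<\varepsilon\le1$, one can compute in time polynomial in the size of $G_k$ and in $1/\varepsilon$:*

*(a) a number $\beta$ such that every routing in $G_k$ has at least $\beta$ vias;*

*(b) if the cut condition holds, a routing of the $\lceil Ck^4/\varepsilon\rceil$-fold refinement with at most $\beta+\varepsilon|T|$ vias.*

*For $k=2$ the routing in (b) also has at most $(1+\varepsilon)|T|$ vias.*

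We will cut the region, at small cost, into pieces that behave like roomy switchboxes. We use the theorem of Okamura and Seymour [12]:

> *Let a plane graph have integral capacities and integral demands between nodes of its outer face. Suppose capacity plus demand is even at every node, and no cut has more demand than capacity. Then the demands can be routed integrally.*

The paths can be found in polynomial time. In a connected graph it suffices to check *bonds*, the cuts whose two sides are connected.

### 3.1 Round discs

All cutting curves below avoid the nodes of $G^+$ and cross its edges transversally. The *length* $|\gamma|$ of a curve is its number of crossings. The points at which the boundary of a disc meets edges are its *legs*. A *chord* is a simple curve in the disc between two boundary points that are not legs.

A disc is *$a$-round* if, for every chord $\gamma$, one of the two boundary arcs between its ends has at most $a|\gamma|$ legs.

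**Proposition 1** *Let $\alpha\ge2$ be an integer. A disc with $n$ legs can be cut in polynomial time into $35\alpha$-round discs by curves of total length at most $3n/\alpha$.*

This is a well-linked decomposition without the logarithmic loss of the general method [2]. It resembles Jones's decomposition of plane domains into chord-arc domains [8]. The proof, in Appendix A, adapts the strips and columns of Klein [9].

Next, thicken $G^+$ slightly, so that its edges become bands. On each edge of $G$ fix one cross segment of the band, its *gate*, away from the cutting curves.

**Lemma 3** *Let $B$ be an $a$-round disc with $n\ge1$ legs, where $a$ is an integer, and let $\mu\ge1$ be an integer. Mark $4\mu$ points across the band at each leg. Then a square grid with $\mu n$ rows and $\mu n$ columns can be embedded in the thickened graph inside $B$, with its rows and columns extended to end at the marked points. Each gate is crossed at most $8\mu a$ times.*

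*Proof:* Divide the marked points into four consecutive groups of size $\mu n$. Pair them as the ends of the rows and columns of a square grid are paired.

Regard the legs as nodes of degree one in the graph inside $B$. They lie in one component, since otherwise a chord of length zero would separate two of them. A bond of this component with legs on both sides corresponds to a chord of the same size. By roundness, a bond with $d$ edges therefore separates at most $4\mu ad$ pairs. Give each pair demand 2 and each edge capacity $8\mu a$. The Okamura–Seymour theorem applies. Keep one path for each pair and draw these paths in general position in the thickened graph.

Remove loops. Whenever two curves cross twice, exchange their sections between the two crossings and pull them apart there. Each step lowers the total number of crossings, including self-crossings. It keeps the ends of the curves and adds no gate crossings.

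Finally the curves are simple and any two cross at most once. So two curves cross exactly when their ends alternate. The rows are thus disjoint, the columns are disjoint, and each row crosses each column once. □

The *load* of a drawing in the thickened graph is the largest number of times it crosses a gate, counted over all layers.

**Lemma 4** *A drawing of load $\lambda$ with $v$ vias gives a routing of the $s$-fold refinement with at most $v$ vias, for every $s\ge4(4\lambda+k)$.*

*Proof:* We may assume that no via lies on a gate. The gates divide the thickened graph into one disc for each node of $G$. In each disc, take the gate crossings and the real terminals as local terminals. Group them into local nets according to the components of the drawing in that disc. There are at most $4\lambda+k$ local terminals.

Assign the crossings of each gate, in their order, to the parallel edges numbered $3,5,\dots,2\lambda+1$. Each cell becomes a roomy switchbox whose terminals have the same cyclic order in each layer as in the disc. By Lemmas 1 and 2, it has a routing with no more vias than the drawing has in that disc. Join these routings along the assigned edges and prune the wires to trees. □

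### 3.2 Proof of Theorem 2

Let $\alpha=\lceil18k^2/\varepsilon\rceil$ and apply Proposition 1 to the disc containing $G^+$. The cutting curves have total length $L\le3|T|/\alpha$. Each of their crossings is a *new leg* of two pieces.

For a piece $B$, let $\tau_B$ be the value of $\tau$ for the real terminals on its boundary, grouped by their nets. Put
$$\beta=\sum_B\tau_B-2k^2L .$$

*The lower bound.* Restrict a routing to a piece $B$ with $d$ new legs. If the terminals of a net in $B$ lie in several components of the restriction, each of these components passes through a new leg. At most $k$ components pass through one leg. So at most $kd$ mergers turn the grouping by components into the grouping by nets. By Lemma 1, the routing has at least $\tau_B-k^2d$ vias in $B$. Summing over the pieces gives (a).

*The routing.* For each net, introduce unit demands between its cyclically consecutive terminals. A bond of $G^+$ divides the terminals into two boundary intervals, so it separates at most two demands of each net. By the cut condition, the Okamura–Seymour theorem applies with capacity $2k$ on every edge. This includes the pendant edges, each of which serves at most $k$ terminals.

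At each new leg, introduce an auxiliary terminal in layer 1 for every net whose paths use the edge of that leg. The terminal belongs to both adjacent pieces. If every piece connects all its terminals of each net, then every net is connected as a whole.

A piece $B$ with $n\ge1$ legs now has at most $2k$ terminals at each leg. Apply Lemma 3 with $\mu=8k$. Among the $32k$ marked points at each leg, place the terminals at least eight positions from each other and from both ends of the group. The embedded grid has side $8kn$, and the terminals attach to non-adjacent boundary nodes. It is therefore a roomy switchbox.

By Lemma 1(b) and Theorem 1, we can route it with at most $\tau_B+2k^2d$ vias, where $d$ is its number of new legs. Together the pieces give a drawing whose number of vias is at most
$$\sum_B\tau_B+4k^2L=\beta+6k^2L\le\beta+\varepsilon|T| .$$
Each gate lies in one piece, so the load is at most $k\cdot8\mu\cdot35\alpha=O(k^4/\varepsilon)$. Lemma 4 gives (b). All steps take polynomial time.

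For $k=2$, the partition into single terminals shows that $\tau_B$ is at most the number of real terminals of $B$. This proves the last statement. □

## 4 Tight channels

**Theorem 3** *For every fixed $k\ge2$, it is NP-complete to decide whether a given channel has a routing on $k$ crossed layers. This holds for two-terminal nets with at most one terminal per column, both with connectors and with prescribed layers. The problem remains NP-hard if any number of columns may be added at both ends.*

Membership in NP is clear. We construct an instance with connectors. For yes-instances we give a routing that reaches each terminal in a layer known in advance, so the construction covers both variants.

A nearly full channel behaves like a sliding puzzle. Tayu et al. [21] used this connection for three-dimensional channels, whose cross-section is unbounded in both directions. Our cross-section has a side of fixed length $k$, and we steer the puzzle by terminals along the channel.

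### 4.1 Tokens

The rows are numbered $0,\dots,m$ from the top. A *position* is a pair of a row and a layer. There are $k(m+1)-1$ *tokens*.

A token is a chain of two-terminal nets with terminals in the top row. Its first net starts to the left of an interval of columns called the *working zone*, and its last net ends to the right of that zone. Whenever another of its nets ends in column $x$, the next one starts in column $x+1$. We call this change a *check* of the token.

All other nets are *stops*. A *top stop* has two terminals in the top row and spans $2k$ columns. A *bottom stop* has two terminals in the bottom row, in adjacent columns. The stops occupy disjoint intervals of the working zone, which begins and ends with a top stop. Checks occur only in the inner columns of top stops, where there is room for $k-1$ of them. The columns of the zone outside the stops are *free*.

**Lemma 5** *A routing determines a sequence of token positions through the working zone, with one position, the* hole*, left over. In a free column, at most one token moves, and it moves into the hole from an adjacent position. During a stop nothing moves, the hole is in the row of the stop, and every checked token is in row 0. Conversely, every such sequence gives node disjoint wires in the zone.*

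*Proof:* We may assume that each net is routed as a path. Each token needs a node in every column of the zone, which leaves one spare node per column.

Suppose a path crosses between two adjacent columns of the zone more often than necessary. It then crosses at least three times instead of once, or at least twice instead of never. Either way it uses two spare nodes in one column, which is impossible. So all paths run from left to right through the zone.

In a free column, only one token can use a second node, and that node must be the hole. During a stop, the stop takes the spare node, so all paths run straight. At a check, the new net must take the position in row 0 that the old net has left. The converse is immediate. □

### 4.2 Rounds and tests

We designate $k-2$ tokens as *guards* and check them at every top stop. Write $\mathsf F$ for a free column, $\mathsf T$ for a top stop and $\mathsf B$ for a bottom stop. After its first stop, the zone consists of rounds of two kinds:

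**Jump round:** $\mathsf F\ \mathsf T\ \mathsf F^{m+1}\ \mathsf B\ \mathsf F^m\ \mathsf T$

**Turn round:** $\mathsf F\ \mathsf T\ \mathsf F^m\ \mathsf B\ \mathsf F\ \mathsf B\ \mathsf F^m\ \mathsf T$

At a top stop, row 0 holds the hole, the guards and one further token $a_0$. Let $c$ be the rank of $a_0$ among the $k-1$ tokens of that row, ordered by layer. For $1\le i\le m$, let $a_i$ and $a_{-i}$ be the tokens in row $i$ of layers $c$ and $c+1$, respectively. For $0\le j\le m$, define the shift
$$C_j:\ (a_{-j},a_{-j+1},\dots,a_j)\ \longmapsto\ (a_{-j+1},\dots,a_j,a_{-j}),$$
which leaves the other entries unchanged. In particular $C_0$ is the identity.

**Lemma 6** *The rank $c$ never changes. A jump round applies $C_j^{\pm1}$ for some $j$, and a turn round applies $C_0$ or $C_m^{\pm1}$.*

*Conversely, suppose $c=1$ and the hole is in layer 2. Then a jump round can apply any $C_j$, and a turn round can apply $C_m$, with the hole ending in layer 2. The layers in which terminals are reached do not depend on $j$.*

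*Proof:* In the first free column, the hole can only move within row 0. This keeps the order of the tokens in that row.

The hole must then descend to row $m$ and return. The number of free columns allows at most one change of layer, and the way up is straight. In a turn round, the change can only occur in row $m$. If the hole changes layer in row 0 or not at all, its ascent undoes its descent, and the array is unchanged.

Suppose it changes layer in row $j\ge1$. On returning, it pushes the top token of its new layer into row 1. This token cannot be a guard, so it is $a_0$. Hence the hole and $a_0$ were in adjacent layers, which must be $c$ and $c+1$.

If the hole starts in layer $c$, then $a_1,\dots,a_j$ move up, $a_{-j}$ changes layer, and $a_0,\dots,a_{-j+1}$ move down. This is $C_j$. If it starts in layer $c+1$, we get $C_j^{-1}$. In both cases the new token in row 0 has rank $c$.

For the converse, move the hole to layer 1 in the first free column and back to layer 2 in row $j$. □

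Read cyclically, $(a_{-m},\dots,a_m)$ is a *wheel* of $q=2m+1$ tokens, with *head* $a_0$. A turn round keeps the wheel and moves the head by at most one place. A jump round changes the wheel by at most removing and reinserting one token. Specifically, $C_j$ lets one token jump forward over $2j$ others. Jumping backward over $2j$ tokens is the same as jumping forward over $2m-2j$.

We name $m+2$ tokens *markers* and $m-1$ tokens *data*, where $m\ge2$. The remaining tokens, other than guards, are never checked. Fix a cyclic order of the markers and a first marker.

A *test* consists of $q$ turn rounds. It checks the first marker at the stop before these rounds and at their last stop. It checks every other marker, in the fixed order, at the end of a prescribed round. It may check data tokens at the ends of the other rounds.

During a test the head makes a closed walk of $q$ steps on the wheel and visits at least $m+2$ places. A closed walk of this length that does not wind around the wheel visits at most $m+1$ places. So the head goes once around without pausing or turning back. Thus the wheel, read in one of its two directions, has every checked token at its prescribed place.

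There will be exactly one jump round between consecutive tests. It leaves the cyclic order of at least three markers unchanged, so all tests read the wheel in the same direction. The first test checks all markers and all data, so these tokens form the wheel.

Call the spaces between consecutive markers *gaps*. A test fixes the *profile*, that is, the number of data tokens in each gap.

**Lemma 7** *If consecutive tests have the same profile, every data token stays in its gap. If the profiles differ by moving one unit from gap $g$ to gap $h$, then one data token moves from $g$ to $h$ and all others stay in their gaps.*

*Proof:* If a data token jumps, only that token can change its gap. If a marker jumps, it stays between its two neighbouring markers, and it transfers some data from one gap to an adjacent one. In either case tokens pass from at most one gap to one other gap, and the profiles determine how many. □

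### 4.3 The reduction

Garey, Johnson, Miller and Papadimitriou [4] proved the following problem NP-complete: given sets $X_1,\dots,X_p\subseteq\{1,\dots,K\}$ and a permutation $\sigma$ of $\{1,\dots,K\}$, decide whether $\sigma\in\operatorname{Sym}(X_1)\cdots\operatorname{Sym}(X_p)$.

Each $X_i$ can be replaced by $|X_i|$ repetitions of the list of all its pairs. So we are given $K$ *registers* with distinct contents and a list of $L$ pairs of registers. For each pair in turn we may exchange the two contents. The question is whether a target arrangement can be reached.

Add two fresh dummy registers for each pair in the list, and put $m=K+2L+1$. Assign a gap to each of the $m-1$ registers. Initially each register holds its own data token, and the first test checks this arrangement.

**A gadget for three registers.** For registers $f,g,h$ we use six jump rounds, each followed by a test. The successive changes of profile are
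$$f\to h,\qquad g\to h,\qquad\text{none},\qquad\text{none},\qquad h\to g,\qquad h\to f .$$
By Lemma 7, every routing permutes the contents of $f,g,h$ among these registers and leaves the other registers unchanged.

Conversely, each of the three cyclic shifts of these contents can be realized. A non-empty gap has insertion places of both parities, so the first two jumps can be made over an even number of tokens. The three data tokens are then consecutive. With the head on the middle one, apply $C_0$ or $C_1$ in each of the next two jump rounds. Finally reverse the second and the first jump, applying them to the tokens now in the respective places.

Before each jump round we insert the fewer than $q$ turn rounds that bring the head to the required place in these routings. After it we insert those that bring the head to the first marker. The choices between $C_0$ and $C_1$ move no marker. So these numbers, and the layers at all terminals, are known in advance.

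**A gadget for a pair.** For a pair $\{f,g\}$ of the list, with dummy registers $d,e$, we use the gadgets for $(f,g,d)$ and then $(g,d,e)$. They can leave everything unchanged. They can also transform the contents of $(f,g,d,e)$ by
$$(1,2,3,4)\ \to\ (2,3,1,4)\ \to\ (2,1,4,3).$$
The last test of the zone additionally checks that the $K$ original registers hold the target arrangement.

**The ends of the channel.** To the left of the zone, each token gets one column for its first terminal. The tokens are ordered by decreasing row of their intended initial position. The wheel is intended for layers 1 and 2, with the head on the first marker and the hole in layer 2. The guards are intended for row 0 of the other layers.

To the right of the zone we put as many empty columns as the zone has. The last terminals of the tokens follow, in reverse order. The instance has polynomial size.

*Proof of Theorem 3:* Suppose the target can be reached. Each token enters in its intended layer, descends to its row and continues to the right. These wires are disjoint because deeper positions are filled first. In the zone we perform the required exchanges. In the empty columns we undo all moves in reverse order, and the tokens leave as they entered.

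Conversely, consider any routing. The last test finds all $K$ original tokens in the original registers. A dummy register is never used again after its pair, so no pair gadget can leave an original token in one. By induction, each pair gadget either keeps or exchanges the contents of its two original registers. Hence the target can be reached.

The converse direction uses only the working zone, so additional columns at the ends do not affect it. □

## 5 Conclusion and outlook

For terminals on the outer boundary with prescribed layers, the number of vias has an efficiently computable lower bound that is exact in roomy switchboxes. In general regions satisfying the cut condition, a second bound is attained up to $\varepsilon|T|$ after a refinement independent of the size of the region. In tight channels, even the existence of a routing is NP-complete.

Several questions remain. Our constructions do not control wire length, and we have not optimized the constants. The benchmark switchboxes of [7] are not roomy. System (1)–(4) is valid for them, but we have not tested its computational effect. We also do not know whether the additive error in Theorem 2 can be made multiplicative, or whether the theorem extends to terminals on inner faces.

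## References

[1] B. Berger, M. Brady, D. Brown, and T. Leighton, *Nearly optimal algorithms and bounds for multilayer channel routing*, Journal of the ACM, 42 (1995), pp. 500–542.

[2] C. Chekuri, S. Khanna, and F. B. Shepherd, *Multicommodity flow, well-linked terminals, and routing problems*, in Proc. STOC, 2005, pp. 183–192.

[3] A. Frank, *Disjoint paths in a rectilinear grid*, Combinatorica, 2 (1982), pp. 361–371.

[4] M. R. Garey, D. S. Johnson, G. L. Miller, and C. H. Papadimitriou, *The complexity of coloring circular arcs and chords*, SIAM Journal on Algebraic and Discrete Methods, 1 (1980), pp. 216–227.

[5] M. X. Goemans and Y.-S. Myung, *A catalog of Steiner tree formulations*, Networks, 23 (1993), pp. 19–28.

[6] T. F. Gonzalez and S.-Q. Zheng, *Grid stretching algorithms for routing multiterminal nets through a rectangle*, Integration, 13 (1992), pp. 153–177.

[7] N.-D. Hoàng and T. Koch, *Steiner tree packing revisited*, ZIB-Report, Konrad-Zuse-Zentrum für Informationstechnik Berlin, January 2012.

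[8] P. W. Jones, *Rectifiable sets and the traveling salesman problem*, Inventiones Mathematicae, 102 (1990), pp. 1–15.

[9] P. N. Klein, *A subset spanner for planar graphs, with application to subset TSP*, in Proc. STOC, 2006, pp. 749–756.

[10] M. Marek-Sadowska, *An unconstrained topological via minimization problem for two-layer routing*, IEEE Transactions on Computer-Aided Design, 3 (1984), pp. 184–190.

[11] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Operations Research, 38 (1990), pp. 127–138.

[12] H. Okamura and P. D. Seymour, *Multicommodity flows in planar graphs*, Journal of Combinatorial Theory B, 31 (1981), pp. 75–81.

[13] A. Recski, *Some polynomially solvable subcases of the detailed routing problem in VLSI design*, Discrete Applied Mathematics, 115 (2001), pp. 199–208.

[14] C. S. Rim, T. Kashiwabara, and K. Nakajima, *Exact algorithms for multilayer topological via minimization*, Technical Report TR 88-88, University of Maryland, 1988.

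[15] M. Sarrafzadeh, *Channel-routing problem in the knock-knee mode is NP-complete*, IEEE Transactions on Computer-Aided Design, 6 (1987), pp. 503–506.

[16] M. Sarrafzadeh and D. T. Lee, *A new approach to topological via minimization*, IEEE Transactions on Computer-Aided Design, 8 (1989), pp. 890–900.

[17] M. Stallmann, T. Hughes, and W. Liu, *Unconstrained via minimization for topological multilayer routing*, IEEE Transactions on Computer-Aided Design, 9 (1990), pp. 970–980.

[18] K. J. Supowit, *Finding a maximum planar subset of a set of nets in a channel*, IEEE Transactions on Computer-Aided Design, 6 (1987), pp. 93–94.

[19] D. Szeszlér, *Combinatorial Algorithms in VLSI Routing*, PhD thesis, Budapest University of Technology and Economics, 2005.

[20] T. G. Szymanski, *Dogleg channel routing is NP-complete*, IEEE Transactions on Computer-Aided Design, 4 (1985), pp. 31–41.

[21] S. Tayu, T. Takahashi, E. Kobayashi, and S. Ueno, *On the three-dimensional channel routing*, IEICE Transactions on Fundamentals, 2016.

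## A Proof of Proposition 1

**Strips.** Consider the boundary arcs $A$ with $|A|\ge1$ legs whose ends are joined by a chord $\gamma$ with $\alpha|\gamma|\le|A|$. An arc containing all legs qualifies, with a chord of length zero. Choose such an arc with the fewest legs, and a shortest chord $\gamma$ for it. Cut off the *strip* bounded by $A$ and $\gamma$. Repeat in the remaining disc until it has no legs.

Every original or new leg of the remaining disc is eventually used in one arc. So $\sum|A|=n+\sum|\gamma|$, which gives
$$\sum|A|\le2n,\qquad\sum|\gamma|\le2n/\alpha .$$

Fix a strip and let $d$ denote distance within it. Number the intervals of $A$ between its legs $0,\dots,|A|$, and identify a point of $A$ with the number of its interval. By the minimality of $A$, we have $|x-y|<\alpha\,d(x,y)$ whenever $0<|x-y|<|A|$. If $|\gamma|=0$, the strip is therefore $\alpha$-round, and we keep it.

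Suppose $|\gamma|\ge1$. Omitting the last leg of $A$ gives an arc whose ends are at distance at most $|\gamma|+1$. Hence $|A|\le\alpha(|\gamma|+1)\le2\alpha|\gamma|$. With $a=2\alpha$ we obtain
$$|x-y|\le a\,d(x,y)\qquad\text{for all }x,y\in A. \tag{5}$$

**Ribs.** Let $w(x)$ be the distance from $x\in A$ to $\gamma$, and put $b=4a$. Scan $0,\dots,|A|$ in order of nondecreasing $w$. Select $x$ if $|x-x'|\ge b\,w(x)$ for every $x'$ selected earlier. Both ends of $A$ are selected, and the following hold:

(i) Distinct selected points satisfy $|x-x'|\ge b\max\{w(x),w(x')\}$.

(ii) For every $y\in A$ there is a selected $x$ with $w(x)\le w(y)$ and $|x-y|\le b\,w(y)$.

From each selected point, cut along a shortest curve to $\gamma$, its *rib*. The ribs at the ends of $A$ are single points. Crossing ribs can exchange their tails, so we may take the ribs disjoint. By (i), their total length is at most $|A|/b$. All cuts together thus have length at most
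$$\frac{2n}{\alpha}+\frac{2n}{8\alpha}\le\frac{3n}{\alpha}.$$
They are found by shortest path computations in dual graphs.

**Roundness.** Consider the piece between consecutive selected points $x<x'$. Its sides are a *base* on $A$, two ribs, and a *top* on $\gamma$. Each rib and the top is a shortest curve between any two of its points. Let a chord of length $\ell$ in this piece have ends $p$ and $q$. We bound the length of one boundary arc between them.

*Case 1 – both ends on one side:* By (5), or because the side is a shortest curve, the arc has length at most $a\ell$.

*Case 2 – $p$ on a rib, $q$ on the top:* The part of the rib from $p$ to the top has length at most $\ell$. The part of the top from there to $q$ has length at most $2\ell$. The arc has length at most $3\ell$.

*Case 3 – $p$ on the base, $q$ on the top:* Here $w(p)\le\ell$. By (ii), one end of the base, say $x$, satisfies $|x-p|\le b\ell$. Its rib has length at most $(b+1)\ell$. The part of the top from this rib to $q$ then has length at most $2(b+1)\ell$. The arc has length at most $(4b+3)\ell$.

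*Case 4 – $p$ on a rib, $q$ on the base:* Say $p$ is on the rib of $x$, at distance $t$ from $x$. Then $|x-q|\le a(t+\ell)$ by (5), and $w(q)\le w(x)-t+\ell$. If $t>\ell$, applying (ii) to $q$ gives a selected point $x''\ne x$. By (i),
$$b\,w(x)\le|x-x''|\le a(t+\ell)+b\,(w(x)-t+\ell),$$
so $3t\le5\ell$. In either event $t\le2\ell$, and the arc has length at most $(3a+2)\ell$.

*Case 5 – the ends on different ribs:* Let $h=x'-x$. By (i) and (5), $h\le a(\ell+2h/b)$, so $h\le2a\ell$. The arc through the base has length at most $h+2h/b\le(2a+1)\ell$.

The largest factor is $4b+3=32\alpha+3\le35\alpha$. □
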